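# Learned Sketches Generalize in Every Norm and at Relative Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IVY algorithm learns a sparse $m\times n$ sketching matrix, with $s$ trainable entries per column, for rank-$k$ approximation. Bartlett, Indyk and Wagner bounded its fat shattering dimension, and Sakaue and Oki improved the bound. Both results concern additive differences in the squared Frobenius error of normalized inputs.

We bound the dimension for error measured in an arbitrary norm, at multiplicative scale $e^{\pm\epsilon}$, on arbitrary inputs. The bound is $O(ns(\log(m/\epsilon)+\log\log 4\kappa))$. Here $\kappa$ is a distortion parameter, equal to $1$ for every unitarily invariant norm and at most $n$ for every entrywise $\ell_p$ norm. For the usual random sparsity patterns, the bound is tight in $n,s,m$ and $\epsilon$ among norms of bounded distortion. For the Frobenius and spectral norms, the dependence on $\epsilon$ improves to $\log\log(1/\epsilon)$.

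## 1 Introduction

Fast algorithms for low rank approximation first compress the input $A$ to a small sketch $SA$. The matrix $S$ is classically random [Sar06, CW13]. Indyk, Vakilian and Yuan [IVY19] found that training its entries on past inputs reduces the error. Their algorithm is known as IVY.

Bartlett, Indyk and Wagner [BIW22] studied when such a sketch generalizes. For $n\times d$ inputs with $\|A\|_F=1$ and the squared Frobenius loss, they bounded the $\epsilon$-fat shattering dimension by $O(ns(m+k\log(d/k)+\log(1/\epsilon)))$. They also proved a lower bound of $\Omega(ns)$ at small margins. The best published upper bound we know, due to Sakaue and Oki [SO23], is
$$O\big(ns(\log m+k\log(d/k)+\log(1/\epsilon))\big).\tag{1}$$

These theorems have two limitations. First, sketching algorithms are judged by their *relative* error. The optimal error can be an arbitrarily small fraction of $\|A\|_F$, so no fixed additive margin controls the approximation ratio. Second, many applications need the spectral norm, a robust norm such as entrywise $\ell_1$, or a weighted norm (see [Woo14]). The existing proofs approximate the Frobenius loss but not the output matrix, so they do not control these errors.

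**Our contribution.** We remove both limitations, and the resulting bound is smaller than (1). For every unitarily invariant norm, the dimension at relative scale is $O(ns\log(m/\epsilon))$. Any other norm costs only a doubly logarithmic term in its distortion, and the norm may change from input to input. The same method covers every Lipschitz loss of the output.

## 2 Background and Main Results

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|v|$ for Euclidean length. The standard bases of $\mathbb R^n$ and $\mathbb R^d$ are $(e_i)$ and $(f_i)$, and $d\le n$. The symbol $\log$ is binary, and $\mathrm{poly}(m)$ means $(2m)^{O(1)}$. All hidden constants are absolute.

### 2.1 Learned Low Rank Approximation

Fix $1\le k\le m$ and a *pattern*, consisting of $s$ positions in each column of an $m\times n$ matrix. A *sketch* is a real matrix supported on the pattern. We identify it with a point of $\mathbb R^\nu$, where $\nu=ns$.

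Given $S$ and $A\in\mathbb R^{n\times d}$, let $P$ be the orthogonal projection onto the row space of $SA$, and let $r\le m$ be its rank. IVY runs the SCW algorithm [Sar06, CW13], which returns a best approximation of $AP$ of rank at most $k$ [BIW22]. This output is $A\Pi$, where $\Pi=P$ if $r\le k$, and otherwise $\Pi$ projects onto $k$ top eigenvectors of $PA^TAP$. The *residual* is
$$R(S,A)=A-A\Pi .$$

If the $k$-th and $(k+1)$-st eigenvalues tie, the choice of $\Pi$ does not affect $\|R\|_F$, but it can affect other norms. We fix the following rule. Let $Q$ project onto the tied eigenspace. Take all eigenvectors with larger eigenvalues, and complete them to $k$ vectors with the first nonzero vectors that Gram–Schmidt produces from $Qf_1,\dots,Qf_d$.

### 2.2 Generalization at Relative Scale

We work in the framework of Gupta and Roughgarden [GR17]. Inputs $A_1,\dots,A_N$ are *$\epsilon$-fat shattered* by a loss if there are thresholds $r_i$ with the following property. For each $I\subseteq[N]$, some sketch has loss above $r_i+\epsilon$ on $A_i$ for $i\in I$, and below $r_i-\epsilon$ for $i\notin I$. The largest such $N$ is the $\epsilon$-fat shattering dimension. We apply this notion to $\ln\|R\|$.

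**Definition 2.1.** For a norm $\|\cdot\|$ on $\mathbb R^{n\times d}$, let $\mathrm{rdim}_\epsilon(\|\cdot\|)$ be the largest $N$ for which there are matrices $A_1,\dots,A_N$, thresholds $t_i>0$ and sketches $(S_I)_{I\subseteq[N]}$ with
$$\|R(S_I,A_i)\|>e^{\epsilon}t_i\quad(i\in I),\qquad \|R(S_I,A_i)\|<e^{-\epsilon}t_i\quad(i\notin I).$$

The thresholds absorb any normalization, so this is also the dimension of the approximation ratio.

It dominates the quantity $\mathrm{fatdim}_\epsilon(\mathcal L_{\rm IVY})$ bounded in [BIW22, SO23]. Their loss $\|R\|_F^2$ lies in $[0,1]$, so their thresholds satisfy $\epsilon<r_i<1$, and hence $(r_i+\epsilon)/(r_i-\epsilon)\ge e^{2\epsilon}$. Taking $t_i=(r_i^2-\epsilon^2)^{1/4}$ gives
$$\mathrm{fatdim}_\epsilon(\mathcal L_{\rm IVY})\le \mathrm{rdim}_{\epsilon/2}(\|\cdot\|_F).\tag{2}$$

**Definition 2.2.** The *distortion* of a norm is
$$\kappa=\max_{|u|=|v|=1}\|uv^T\|\Big/\min_{\|X\|_2=1}\|X\|.$$

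Unitarily invariant norms, including all Schatten and Ky Fan norms, have $\kappa=1$. Entrywise $\ell_p$ norms and $\ell_p\to\ell_q$ operator norms have $\kappa\le\sqrt{nd}$. A Frobenius norm with entries weighted by numbers in $[1,W]$ has $\kappa\le W$.

### 2.3 Our Main Results

**Theorem 2.3.** *Let $0<\epsilon\le 1/2$. The following hold for every pattern.*

*(a) Every norm of distortion $\kappa$ satisfies*
$$\mathrm{rdim}_\epsilon(\|\cdot\|)=O\big(ns(\log(m/\epsilon)+\log\log 4\kappa)\big).$$
*When $m=k$, the term in $\kappa$ can be dropped.*

*(b) The Frobenius and spectral norms satisfy*
$$\mathrm{rdim}_\epsilon(\|\cdot\|)=O\big(ns(\log m+\log\log(4/\epsilon))\big).$$

*Suppose further that $n\ge4m$ and $d>m$. Define $h\in[s,m]$ by letting $ns/h$ be the largest number of positions in a row of the pattern.*

*(c) Every norm satisfies $\mathrm{rdim}_\epsilon(\|\cdot\|)=\Omega(ns\log 2h)$.*

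*(d) Some norm with $\kappa<5$, depending on $\epsilon$ and the pattern, satisfies $\mathrm{rdim}_\epsilon(\|\cdot\|)=\Omega(ns\log(h/\epsilon))$.*

IVY draws its pattern at random, and then a Chernoff bound gives $h=\Omega(m/\log2m)$ with high probability. For such patterns, the largest dimension over all norms with $\kappa\le2^{\mathrm{poly}(m/\epsilon)}$ is therefore $\Theta(ns\log(m/\epsilon))$.

The theorem also improves the known bound in its original setting. By (2), part (b) removes the term $k\log(d/k)$ from (1) and replaces $\log(1/\epsilon)$ with $\log\log(1/\epsilon)$.

As a consequence, an approximation ratio observed on a training set carries over to new inputs.

**Theorem 2.4.** *Fix a norm, a number $\alpha>0$, a margin $0<\epsilon\le1/2$, and a benchmark $b(A)>0$, such as the optimal rank-$k$ error. Let $D=ns(\log(m/\epsilon)+\log\log4\kappa)$. Draw $A_1,\dots,A_\ell$ independently from any distribution $\mathcal D$. With probability at least $1-\delta$, every sketch $S$ satisfies*
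$$\Pr_{A\sim\mathcal D}\big[\|R(S,A)\|>e^\epsilon\alpha\, b(A)\big]\le\frac{\#\{i:\|R(S,A_i)\|>\alpha\, b(A_i)\}}{\ell}+O\left(\sqrt{\frac{D\log^2 (2\ell)+\log(1/\delta)}{\ell}}\right).$$

The required sample size is only logarithmic in $1/\epsilon$, and it does not depend on how small the optimal error is.

**Remark 2.5 (what remains open).** We do not know whether the two doubly logarithmic terms are necessary. Removing the one in (b) would determine the exact pseudo-dimension. That question involves sums of many algebraic functions of several variables. Related counting problems are open even for sums of radicals [BKL+26].

### 2.4 Technical Overview

The proofs in [BIW22, SO23] count sign patterns of polynomials, following Goldberg and Jerrum [GJ95]. We face two obstacles to this approach.

The first is that the unit ball of a general norm has no short polynomial description. We use a rank argument instead. Each sketch in a shattering family yields a product of norming functionals which, after normalization, is small at the other sketches. Many of these products must be linearly independent, but they all lie in a small space of polynomials.

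The second is that this argument needs the residual *matrix* to be a rational function of $S$. The projection $\Pi$ is discontinuous at ties, and no fixed number of power iterations approximates it when the eigenvalue gap is small. We compare all pairs of eigenvalues at once, using a rational approximation to the sign function. Its nodes are themselves computed rationally from $S$, so they adapt to every scale in the spectrum. Its degree does not depend on the gap.

**Proof roadmap.** Section 3 gives the rank argument, and Section 4 applies it to $m=k$. Section 5 proves parts (a) and (b) of Theorem 2.3, and Section 6 gives extensions. The appendices handle ties, the lower bounds and Theorem 2.4.

### 2.5 Related Work

The closest works are [BIW22], from which we take the idea of a proxy, and [SO23], from which we take the treatment of $P$ through Decell's formula [Dec65].

Lemma 3.2 is an approximate, vector-valued version of the zero-pattern argument of Rónyai, Babai and Ganapathy [RBG01]. Its last step is a standard rank bound for perturbed identity matrices (see [Alo09]). The rational function in Lemma 5.2 is Newman's [New64], with input-dependent nodes. Partitioning the parameter space before counting is familiar from neural networks [BMM98]. Zhang and Kileel [ZK23] obtain generalization bounds by a different route, through Euclidean covering numbers of polynomial images.

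## 3 A Counting Framework for Norms

**Definition 3.1.** A *fraction of degree $\Delta$* is an expression $X(S)/q(S)$, where $X$ is vector- or matrix-valued, $q$ is scalar, and $q$ and all entries of $X$ are polynomials of degree at most $\Delta$. It is defined where $q\neq0$.

Degrees add under sums, products, tensor products and division by a scalar fraction. A polynomial map of degree $D$ multiplies the degree by at most $D$. These rules do not involve the sizes of the matrices, because all entries share one denominator.

**Lemma 3.2.** *Let $N\ge\nu$, $V\subseteq[N]$ and $0<\epsilon\le1$. For each $i\in V$, let $R_i$ be a fraction of degree $\Delta\ge1$ with values in a finite-dimensional space with norm $\|\cdot\|_i$, and let $t_i>0$. Let $\mathcal F$ be a family of subsets of $V$. Suppose that each $I\in\mathcal F$ has a point $S_I\in\mathbb R^\nu$ at which all $R_i$ are defined and*
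$$\|R_i(S_I)\|_i\ge e^\epsilon t_i\quad(i\in I),\qquad\|R_i(S_I)\|_i\le e^{-\epsilon}t_i\quad(i\in V\setminus I).$$
*Then $|\mathcal F|\le2^{N/10}\big(8e\Delta N/(\epsilon\nu)\big)^\nu$.*

*Proof.* Rescale so that all $t_i=1$, and let $L=\lceil3/\epsilon\rceil$. For $J\in\mathcal F$ and $i\in J$, choose a linear functional $\varphi_{J,i}$ of dual norm $1$ with $\varphi_{J,i}(R_i(S_J))=\|R_i(S_J)\|_i$. Define
$$g_J(S)=\prod_{i\in J}\varphi_{J,i}(R_i(S))^L,\qquad B_{J,I}=\frac{g_J(S_I)}{g_I(S_I)}\qquad(I,J\in\mathcal F).$$

Let $q_i$ be the denominator of $R_i$. Each $g_J\prod_{i\in V}q_i^L$ is a polynomial of degree at most $L\Delta N$. Up to column scaling, $B$ is a matrix of evaluations of these polynomials, so
$$\operatorname{rank}B\le\binom{\nu+L\Delta N}{\nu}\le\left(\frac{8e\Delta N}{\epsilon\nu}\right)^\nu .$$

On the other hand, $B_{I,I}=1$ and
$$|B_{J,I}|\le\frac{\prod_{i\in J\setminus I}\|R_i(S_I)\|_i^L}{\prod_{i\in I\setminus J}\|R_i(S_I)\|_i^L}\le e^{-3|I\triangle J|}.$$
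Every column of $B$ therefore has absolute sum at most $(1+e^{-3})^N\le2^{N/10}$, and this bounds the modulus of every eigenvalue. At most $\operatorname{rank}B$ eigenvalues are nonzero. Hence $|\mathcal F|=\operatorname{tr}B\le2^{N/10}\operatorname{rank}B$. ∎

We also use the following classical bounds.

**Theorem 3.3** ([War68, Theorem 2], [GJ95, Corollary 2.1]). *Consider at most $p$ real polynomials of degree at most $\Delta$ in $\nu$ variables, where $p\ge\nu$ and $\Delta\ge1$. They attain at most $(8e\Delta p/\nu)^\nu$ sign vectors, with zero allowed as a sign. The same quantity bounds the number of connected components of the set where none of them vanishes.*

Each upper bound below ends with the same elementary step: for $x\ge1$ and $B\ge2$,
$$2^{0.7x}\le Bx^2\quad\Longrightarrow\quad x=O(\log B).\tag{3}$$

## 4 Warm-up: The Case $m=k$

For a symmetric matrix $X$, let $c_j(X)$ be the $j$-th elementary symmetric function of its eigenvalues, with $c_0=1$. It is the sum of the principal minors of order $j$, so it has degree $j$ in the entries of $X$.

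**Lemma 4.1.** *(i) Let $C=(SA)^T(SA)$. The rank $r$ of $SA$ is the largest $j\le m$ with $c_j(C)\ne0$, and*
$$P=\frac1{c_r(C)}\sum_{j=1}^r(-1)^{j+1}c_{r-j}(C)\,C^j.\tag{4}$$
*(ii) On symmetric matrices $X$ of rank at most $\rho$ with $\mathrm{Id}+X$ invertible, $(\mathrm{Id}+X)^{-1}$ is given by a single fraction of degree $\rho$ in the entries of $X$.*

*Proof.* (i) If $y_1,\dots,y_r$ are the positive eigenvalues of $C$, then $\mathrm{Id}-P=\prod_j(\mathrm{Id}-C/y_j)$. Expand the product.

(ii) The polynomial $\chi(x)=\sum_{j=0}^\rho(-1)^jc_j(X)x^{\rho+1-j}$ satisfies $\chi(X)=0$ and $\chi(-1)=\pm\det(\mathrm{Id}+X)$. Let $\psi(x)=(\chi(x)-\chi(-1))/(x+1)$. The inverse is $-\psi(X)/\chi(-1)$. ∎

*Proof of Theorem 2.3(a) for $m=k$.* Take $N\ge\nu$ shattered inputs. The ranks of all $SA_i$ are determined by the signs of $mN$ polynomials of degree at most $2m$. By Theorem 3.3, these ranks are the same at $S_I$ for at least $2^N/(16em^2N/\nu)^\nu$ sets $I$.

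Since $m=k$, the residual is $A_i-A_iP$. By (4), on these sketches it is one fraction of degree $2m$. Lemma 3.2 gives $2^{0.9N/\nu}\le\mathrm{poly}(m)\,\epsilon^{-1}(N/\nu)^2$, and (3) finishes the proof. ∎

## 5 Proof of the Upper Bound

A *piecewise fraction of degree $\Delta$* consists of $\mathrm{poly}(m)$ polynomials of degree $\mathrm{poly}(m)$, called *tests*, and one fraction of degree $\Delta$ for each sign vector of the tests. Its value at $S$ is that of the fraction selected by the signs at $S$. We will approximate the residual by a random piecewise fraction.

### 5.1 The Sign Function Without a Gap

Eigenvalues can be estimated rationally, up to a factor of the rank.

**Lemma 5.1.** *Let $X$ be positive semidefinite, with nonzero eigenvalues $y_1\ge\dots\ge y_\rho$. Then $y_j/\rho\le c_j(X)/c_{j-1}(X)\le\rho y_j$ for $1\le j\le\rho$.*

*Proof.* The largest index in a $j$-subset of $[\rho]$ is at least $j$. Removing it shows that $c_j\le c_{j-1}\sum_{l\ge j}y_l\le\rho y_jc_{j-1}$. Every $(j-1)$-subset $T$ misses an index that is at most $j$, so
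$$jc_j=\sum_{|T|=j-1}\Big(\prod_{i\in T}y_i\Big)\sum_{l\notin T}y_l\ge y_jc_{j-1}.\qquad∎$$

**Lemma 5.2.** *Let $H$ be a fraction of degree $\mathrm{poly}(m)$ whose values are symmetric matrices. There is a random piecewise fraction of degree $\mathrm{poly}(m)$ with the following property. Fix $S$ at which $H$ is defined and has rank at most $m^2$. With probability at least $0.99$, its value at $S$ is $\sigma(H(S))$ for some function $\sigma$ with $\sigma(0)=0$ and*
$$|\sigma(x)|\le1,\qquad|\sigma(x)-\operatorname{sign}x|\le\frac1{2m}$$
*at every eigenvalue $x$ of $H(S)$.*

*Proof.* Use the numerators of $c_j(H^2)$, $j\le m^2$, as tests. They determine the rank $\rho$ of $H$. If $\rho=0$, return zero. Otherwise order the nonzero eigenvalues so that $|x_1|\ge\dots\ge|x_\rho|$.

*Finding the scales.* For $j\le\rho$ put
$$b_j=c_j(H^2)/c_{j-1}(H^2),\qquad X_j=H(\mathrm{Id}+H^2/b_j)^{-1}.$$
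Lemma 5.1 gives $x_j^2/\rho\le b_j\le\rho x_j^2$. The eigenvalues of $X_j$ have the form $x/(1+x^2/b_j)$, so their moduli are at most $\sqrt{b_j}/2$. The one at $x=x_j$ has modulus at least $|x_j|/(1+\rho)$. Therefore
$$|x_j|/(2\rho)\le\|X_j\|_2\le\|X_j\|_F\le\rho|x_j|.$$

Draw independent standard Gaussian vectors $u,v$, and let $a_j=|u^TX_jv|$. Let $\delta=1/(300\rho)$.

A standard Gaussian has modulus below $\delta$ with probability at most $\delta$. Apply this first to the component of $v$ along a top singular vector of $X_j$, and then to $u$ conditionally on $v$. This gives $\Pr[a_j<\delta^2\|X_j\|_2]\le2\delta$. Chebyshev's inequality gives $\Pr[a_j>\|X_j\|_F/\delta]\le\delta$. So with probability at least $0.99$,
$$1/K\le a_j/|x_j|\le K\quad\text{for all }j\le\rho,\qquad K:=2\rho/\delta^2=\mathrm{poly}(m).$$

*Approximating the sign.* Assume this event. Let $L$ be the least even integer with $L\ge K\ln(4m)$, and define
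$$p(x)=\prod_{j=1}^\rho(a_j+x)^L,\qquad\sigma(x)=\frac{p(x)-p(-x)}{p(x)+p(-x)}.$$
At $x=|x_j|$, every ratio $|a_l-x|/(a_l+x)$ is at most $1$, and the one with $l=j$ is at most $1-1/K$. Hence $0\le p(-x)/p(x)\le1/(4m)$, and so $1-1/(2m)\le\sigma(x)\le1$. Since $\sigma$ is odd, it has the required properties.

*Degree.* By Lemma 4.1(ii), each $X_j$ is a fraction of degree $\mathrm{poly}(m)$. For all $j\le\rho\le m^2$, add the numerator and denominator of $u^TX_jv$ to the tests. Once their signs are fixed, each $a_j$ is a fraction of degree $\mathrm{poly}(m)$, and so are $p(H)$ and $p(-H)$.

The polynomial $p(x)+p(-x)$ is even and has nonnegative coefficients. Thus $p(H)+p(-H)=2p(0)(\mathrm{Id}+X)$, where $p(0)>0$ and $X$ is positive semidefinite of rank at most $\rho$. A second use of Lemma 4.1(ii) shows that $\sigma(H)$ has degree $\mathrm{poly}(m)$. All denominators are nonzero on the event above. ∎

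### 5.2 The Proxy Residual

For a symmetric matrix $G$, consider $PGP$ on the range of $P$. When its $k$-th eigenvalue strictly exceeds its $(k+1)$-st, let $\Pi_G$ project onto its top $k$ eigenvectors. The next lemma removes ties. It is proved in Appendix A.

**Lemma 5.3.** *Fix $A$ and finitely many sketches with $r>k$. There are matrices $G\succeq A^TA$, arbitrarily close to $A^TA$, such that for each of these sketches $\Pi_G$ is defined and is arbitrarily close to $\Pi$.*

**Proposition 5.4.** *Fix $A$, a finite set $\Sigma$ of sketches, and $0<\zeta\le1/2$. There is a random piecewise fraction $\widetilde R$ of degree $\mathrm{poly}(m)\log(1/\zeta)$ such that for each $S\in\Sigma$, with probability at least $0.99$, it is defined at $S$ and*
$$\|\widetilde R(S)-R(S,A)\|_*\le\zeta\,\|R(S,A)\|_2.\tag{5}$$
*Each of its fractions, wherever it is defined, differs from $A$ by a matrix of rank at most $m$.*

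*Proof.* The tests from Lemma 4.1(i) determine $r$, and (4) gives $P$. If $r\le k$, return $A-AP$, which is exact. For each $r>k$ we use the construction below, and we pool the tests over all $r$.

When $r>k$ we have $\operatorname{rank}A>k$, so $R=R(S,A)\ne0$. By Lemma 5.3 we can choose one $G$ such that, for all these $S\in\Sigma$, the matrix $R_G=A-A\Pi_G$ satisfies
$$\|R_G-R\|_*\le\tfrac\zeta3\|R\|_2.\tag{6}$$
We may also require $|Av|^2\le v^TGv\le2|Av|^2$ on the row space of $A$, since $A^TA$ is positive definite there. This space contains the range of $P$. Write
$$M=PGP=\sum_{j=1}^r\lambda_jv_jv_j^T,\qquad\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}\ge\dots\ge\lambda_r>0,$$
with the $v_j$ orthonormal. Then $|Av_j|^2\le\lambda_j\le2|Av_j|^2$, and $R_G=A-AP+\sum_{j>k}Av_jv_j^T$.

*Step 1: create a gap.* The matrix
$$H=M\otimes P-P\otimes M=\sum_{j,l\le r}(\lambda_j-\lambda_l)\,v_jv_j^T\otimes v_lv_l^T$$
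has rank at most $m^2$. Apply Lemma 5.2 and assume that it succeeds. Let $\operatorname{tr}_2$ be the linear map $X\otimes Y\mapsto(\operatorname{tr}Y)X$, and set
$$U=(r-2k)P-\operatorname{tr}_2\sigma(H)=\sum_ju_jv_jv_j^T,\qquad u_j=r-2k-\sum_l\sigma(\lambda_j-\lambda_l).$$
The sum $\sum_l\operatorname{sign}(\lambda_j-\lambda_l)$ is at least $r-2k+1$ for $j\le k$, and at most $r-2k-1$ for $j>k$. Replacing $\operatorname{sign}$ with $\sigma$ changes it by at most $1/2$. Also $|u_j|\le2r$. Hence
$$u_j\in[-2m,-\tfrac12]\quad(j\le k),\qquad u_j\in[\tfrac12,2m]\quad(j>k).$$

*Step 2: amplify.* Put $\eta=(\zeta/(9m^2))^2$ and $L=\lceil32m^2\ln(1/\eta)\rceil$. Let $\beta(x)$ be the probability of more than $L/2$ successes in $L$ independent trials with success probability $\frac12+\frac x{4m}$. This is a polynomial of degree at most $L$. By Hoeffding's inequality, $\beta(u_j)\in[0,\eta]$ for $j\le k$, and $\beta(u_j)\in[1-\eta,1]$ for $j>k$.

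*Step 3: damp the large eigenvalues.* An error of $\eta$ in direction $v_1$ could still dwarf the residual. To prevent this, let $b=c_{k+1}(M)/c_k(M)$, which lies in $[\lambda_{k+1}/m,\,m\lambda_{k+1}]$ by Lemma 5.1. Return
$$\widetilde R=A-AP+AP\,\beta(U)\,(\mathrm{Id}+\eta M/b)^{-1}.$$
By Lemmas 4.1 and 5.2, this has degree $\mathrm{poly}(m)\log(1/\zeta)$. The numerator in (4) is a multiple of $C$, so it has rank at most $m$ at every $S$. This proves the last assertion of the proposition.

*The error.* We have $\widetilde R=A-AP+\sum_jw_jAv_jv_j^T$, where $w_j=\beta(u_j)/(1+\eta\lambda_j/b)$. For $j>k$,
$$(1-w_j)\sqrt{\lambda_j}\le(\eta+\eta m)\sqrt{\lambda_{k+1}}.$$
For $j\le k$, the inequality $1+z\ge2\sqrt z$ gives
$$w_j\sqrt{\lambda_j}\le\tfrac12\sqrt{\eta b}\le\sqrt{\eta m\lambda_{k+1}}.$$
Both bounds are at most $2m\sqrt{\eta\lambda_{k+1}}$. Since $R_Gv_{k+1}=Av_{k+1}$, we have $\lambda_{k+1}\le2\|R_G\|_2^2$. Summing over $j$ gives
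$$\|\widetilde R-R_G\|_*\le3m^2\sqrt\eta\,\|R_G\|_2=\tfrac\zeta3\|R_G\|_2 .$$
By (6), $\|R_G\|_2\le2\|R\|_2$. Adding (6) to the last display proves (5). ∎

### 5.3 Counting the Shattered Inputs

We first pass to a large subfamily on which each proxy is a single accurate fraction.

**Lemma 5.5.** *Let $N\ge\nu$ and $0<\zeta\le1/2$. Let $A_1,\dots,A_N$ be inputs and $(S_I)_{I\subseteq[N]}$ sketches. There are a set $V\subseteq[N]$, fractions $\widetilde R_i$ for $i\in V$, and a family $\mathcal F$ of subsets of $[N]$ such that:*

- *each $\widetilde R_i$ is one of the fractions given by Proposition 5.4 for $A_i$;*
- *for $I\in\mathcal F$ and $i\in V$, the fraction $\widetilde R_i$ is defined at $S_I$ and satisfies (5) there;*
- *the sets $I\cap V$, for $I\in\mathcal F$, are distinct, and*
$$|\mathcal F|\ge2^{0.8N}\big/\big(\mathrm{poly}(m)N/\nu\big)^\nu.\tag{7}$$

*Proof.* Apply Proposition 5.4 to each $A_i$ with $\Sigma=\{S_I\}$. Let $E_I$ be the set of indices $i$ whose proxy fails at $S_I$. Then $\mathbb E|E_I|\le N/100$, so $|E_I|\le N/50$ with probability at least $1/2$. Fix an outcome in which this holds for at least $2^{N-1}$ sets $I$.

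There are at most $2^{0.15N}$ subsets of $[N]$ of size at most $N/50$. By Theorem 3.3, all the tests together attain at most $(\mathrm{poly}(m)N/\nu)^\nu$ sign vectors. Keep the sets $I$ that share the most common pair of failure set $E$ and sign vector.

Let $V=[N]\setminus E$, and keep one $I$ for each value of $I\cap V$. This loses a factor of at most $2^{N/50}$, and (7) follows. ∎

*Proof of Theorem 2.3(a).* Take $N\ge\nu$ shattered inputs, and apply Lemma 5.5 with $\zeta=\epsilon/(4\kappa)$. The degree is $\Delta=\mathrm{poly}(m)\log(4\kappa/\epsilon)$.

Expand $\widetilde R-R$ in its singular value decomposition. By (5) and Definition 2.2,
$$\|\widetilde R-R\|\le\kappa\zeta\|R\|=\tfrac\epsilon4\|R\|.$$
So for $I\in\mathcal F$ and $i\in V$, the proxies satisfy the shattering inequalities with margin $\epsilon/2$. Apply Lemma 3.2 to the sets $I\cap V$ and compare with (7):
$$2^{0.7N/\nu}\le\mathrm{poly}(m)\,\epsilon^{-1}\log(4\kappa/\epsilon)\,(N/\nu)^2.$$
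By (3), $N/\nu=O(\log(m/\epsilon)+\log\log4\kappa)$. ∎

*Proof of Theorem 2.3(b).* Begin as in (a), with $\kappa=1$, and write $\widetilde R_i=X_i/q_i$. It suffices to show that $|\mathcal F|\le(\mathrm{poly}(m)\Delta N/\nu)^\nu$, since (7) and (3) then give the claim.

For the Frobenius norm, the signs of the polynomials $\|X_i\|_F^2-t_i^2q_i^2$ at $S_I$ determine $I\cap V$. Theorem 3.3 gives the bound.

For the spectral norm, move each $t_i$ slightly, within its margin, so that it is not a singular value of $\widetilde R_i(S_I)$ for any $I\in\mathcal F$. The matrix $D_i=\widetilde R_i^T\widetilde R_i-A_i^TA_i$ has rank at most $2m$ wherever $q_i\neq0$. The determinant of $(t_i^2\mathrm{Id}-A_i^TA_i)-D_i$ is a linear combination of minors of $D_i$ with constant coefficients, and the minors of order above $2m$ vanish. Thus
$$p_i=q_i^{4m+1}\det\big(t_i^2\mathrm{Id}-\widetilde R_i^T\widetilde R_i\big)$$
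is a polynomial of degree at most $(4m+1)\Delta$, and it is divisible by $q_i$.

On a connected set where $p_i\ne0$, the function $\|\widetilde R_i\|_2$ is continuous and never equals $t_i$. So the points $S_I$, for $I\in\mathcal F$, lie in distinct components of the set where no $p_i$ vanishes. Theorem 3.3 again gives the bound. ∎

## 6 Other Losses and Other Learned Sketches

**Lipschitz losses.** The output is often passed to a downstream task whose loss is not a norm and need not be convex.

**Theorem 6.1.** *Let $g(A,Y)$ be $1$-Lipschitz in $Y$ for the Frobenius norm, and let $0<\epsilon\le1/2$. On inputs with $\|A\|_F\le1$, the loss $g(A,A\Pi)$ has $\epsilon$-fat shattering dimension $O(ns\log(m/\epsilon))$.*

*Proof.* Take $N\ge\nu$ inputs shattered with thresholds $r_i$, and apply Lemma 5.5 with $\zeta=\epsilon/4$. Put $g_i(X)=g(A_i,A_i-X)$ and $\mathcal X_i=\{\widetilde R_i(S_I):I\in\mathcal F\}$. Passing from a residual to its proxy changes $g_i$ by at most $\epsilon/4$. The finite set $\mathcal X_i$ has Frobenius diameter at most $3$.

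Let $D=\lceil9/\epsilon\rceil$, and define the polynomial map
$$\Phi_i(X)=\Big(e^{g_i(X')}\big(1-\|X-X'\|_F^2/9\big)^D\Big)_{X'\in\mathcal X_i}.$$
For $X\in\mathcal X_i$,
$$g_i(X)\le\ln\|\Phi_i(X)\|_\infty\le g_i(X)+\max_{z\ge0}(z-Dz^2/9)\le g_i(X)+\epsilon/4.$$
So Lemma 3.2 applies to the fractions $\Phi_i\circ\widetilde R_i$, with thresholds $e^{r_i}$ and margin $\epsilon/2$. Their degree is $\mathrm{poly}(m)\,\epsilon^{-1}\log(4/\epsilon)$. Now use (7) and (3). ∎

The upper bounds also extend in the following ways.

**Input-dependent norms.** Lemma 3.2 allows a different norm for each index. So Theorem 2.3(a) holds when each input carries its own norm of distortion at most $\kappa$, as in weighted low rank approximation.

**Learned patterns.** Suppose the positions of the $ns$ nonzero entries are also learned. There are at most $\binom{mn}{ns}\le(em)^\nu$ choices. Restricting to the most common choice among the $S_I$ loses a factor that (7) absorbs. All upper bounds are unchanged, whereas [SO23] pays an additional $O(ns\log n)$.

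**Power iterations.** The proofs use only that $SA$ is linear in $S$ and that its rows lie in the row space of $A$. They therefore cover the sketch $S(AA^T)^qA$, with no dependence on $q$.

**Structured sketches.** Suppose the entries of $S$ are polynomials of degree $D$ in $\nu$ parameters, as for butterfly matrices [ALN21]. All degrees are then multiplied by $D$. The upper bounds hold with $\nu$ in place of $ns$ and $mD$ in place of $m$.

## References

- [ALN21] N. Ailon, O. Leibovich, V. Nair. Sparse linear networks with a fixed butterfly structure: theory and practice. UAI 2021.
- [Alo09] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- [Bar98] P. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Trans. Inform. Theory*, 1998.
- [BIW22] P. Bartlett, P. Indyk, T. Wagner. Generalization bounds for data-driven numerical linear algebra. COLT 2022. arXiv:2206.07886.
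- [BKL+26] G. Binyamini, A. Kiro, A. Logunov, D. Novikov, D. Zakharov. Estimating the number of real zeros of linear combinations of radicals of polynomials. arXiv:2609.02871.
- [BMM98] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.*, 1998.
- [CW13] K. Clarkson, D. Woodruff. Low rank approximation and regression in input sparsity time. STOC 2013.
- [Dec65] H. Decell. An application of the Cayley–Hamilton theorem to generalized matrix inversion. *SIAM Review*, 1965.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- [GR17] R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*, 2017.
- [IVY19] P. Indyk, A. Vakilian, Y. Yuan. Learning-based low-rank approximations. NeurIPS 2019.
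- [New64] D. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- [RBG01] L. Rónyai, L. Babai, M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 2001.
- [Sar06] T. Sarlós. Improved approximation algorithms for large matrices via random projections. FOCS 2006.
- [SO23] S. Sakaue, T. Oki. Improved generalization bound and learning of sparsity patterns for data-driven low-rank approximation. AISTATS 2023. arXiv:2209.08281.
- [War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- [Woo14] D. Woodruff. Sketching as a tool for numerical linear algebra. *Found. Trends Theor. Comput. Sci.*, 2014.
- [ZK23] Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

## Appendix A: Proof of Lemma 5.3

Starting from $A^TA$, add $\tau_1f_1f_1^T,\dots,\tau_df_df_d^T$ in this order. Choose each $\tau_j>0$ sufficiently small after the earlier ones are fixed. There are finitely many sketches, so it suffices to follow one.

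If there is currently no tie, a small addition preserves the gap and moves the top-$k$ projection arbitrarily little.

Otherwise, let $\lambda$ be the tied eigenvalue and $Q$ its spectral projection. Let $Q_+$ be the spectral projection for the larger eigenvalues, so that $\operatorname{rank}Q_+<k<\operatorname{rank}Q_++\operatorname{rank}Q$. Now add $\tau ff^T$. Vectors in the range of $Q$ that are orthogonal to $f$ remain eigenvectors with eigenvalue $\lambda$. There are two cases as $\tau\to0$.

- If $Qf=0$, then $Q$ is unchanged and $Q_+$ moves by $o(1)$.
- If $Qf\ne0$, let $z=Qf/|Qf|$. Exactly one further eigenvalue $\lambda'$ is near $\lambda$, and by continuity of spectral projections its unit eigenvector $w$ can be chosen to tend to $z$. Pairing the eigenvalue equation with $z$ gives $(\lambda'-\lambda)z^Tw=\tau(z^Tf)(f^Tw)$, so $\lambda'>\lambda$. Thus $Q$ becomes exactly $Q-zz^T$, and $Q_+$ becomes $Q_++zz^T+o(1)$.

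In both cases this is one step of the Gram–Schmidt rule in Section 2.1. Since $f_1,\dots,f_d$ span $\mathbb R^d$, the rank of $Q_+$ reaches $k$ within $d$ steps. At that point the tie is gone, and $Q_+$ is as close to $\Pi$ as we wish. ∎

## Appendix B: Proof of the Lower Bounds

Write $f_0=f_{m+1}$. View the pattern as a bipartite graph and fix a maximum matching. Let $\mu(a)$ be the column matched to row $a$.

Reserve two unmatched columns $b_*$ and $b_{**}$. Let $F$ be the set of positions in the remaining unmatched columns. Then $|F|\ge(n-m-2)s\ge ns/4$. By maximality, every position in $F$ lies in a matched row.

We use the sketches with
$$S_{a,\mu(a)}=1\ \text{ for matched rows }a,\qquad S_{ab}=\delta^{w_{ab}}x_{ab}\ \text{ for }(a,b)\in F,$$
and zeros elsewhere. The exponents $w_{ab}$ and the number $\delta>0$ are fixed, and only the $x_{ab}$ vary.

Every input has the form $A=E+\eta Z$, where $E$ is supported on rows $b_*$ and $b_{**}$. Then $SE=0$, so $P$ projects onto the row space of $SZ$ for every $\eta>0$. We use one observation. If $EP$ is close to a matrix $Y$ of rank at most $1$ and $\eta$ is small, then $AP$ and its best rank-$k$ approximation are both close to $Y$. The residual is then close to $E-Y$.

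### B.1 Every Norm

**Lemma B.1.** *For each $t\ge1$ there is a set $\mathcal C\subset\mathbb R^t$ of size $\Omega(t\log2t)$ such that every subset of $\mathcal C$ equals $\{c\in\mathcal C:c_l=x_l\text{ for some }l\}$ for some $x\in\mathbb R^t$.*

*Proof.* For $t=1$, take one point. Otherwise let $q=2^L\le t<2q$, and index $q$ of the coordinates by the subsets $T\subseteq[L]$. For $(i,j)\in[q]\times[L]$, let $c^{ij}$ equal $i$ on the coordinates $T\ni j$, and $0$ elsewhere.

Let $x$ map the indexed coordinates bijectively to $[q]$ and equal $-1$ on the others. Then $x$ agrees with $c^{ij}$ in some coordinate exactly when $j$ belongs to the set $T$ with $x_T=i$. Distinct bijections thus select distinct subsets of the $qL$ vectors, and there are $q!\ge2^{qL/2}$ bijections. By the Sauer–Shelah lemma, these subsets shatter a set of at least $qL/10$ vectors. ∎

Call a matching $\{(a_l,b_l)\}_{l\le t}\subseteq F$ *isolated* if there are numbers $\alpha_l,\beta_l$ such that $w_{a_lb_l}=\alpha_l+\beta_l$, and $w_{a_lb_j}>\alpha_l+\beta_j$ whenever $j\ne l$ and $(a_l,b_j)\in F$.

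**Lemma B.2.** *For suitable exponents $w$, the set $F$ splits into isolated matchings of average size at least $\sqrt h/8$.*

*Proof.* If $s\ge\sqrt h$, take $w_{ab}=(a-b)^2$ and group the positions by $z=a-b$. With $\alpha_l=2za_l-z^2$ and $\beta_j=-2zb_j$, we have $w_{a_lb_j}-\alpha_l-\beta_j=(a_l-b_j-z)^2$. So each group is isolated. There are at most $2n$ groups, so their average size is at least $s/8$.

If $s<\sqrt h$, take $w=0$. Say that distinct positions $(a,b)$ and $(a',b')$ conflict if $(a,b')\in F$ or $(a',b)\in F$. Each position has fewer than $2s\cdot ns/h$ conflicts, so greedy coloring uses at most that many colors. Each color class is an isolated matching with $\alpha=\beta=0$, and the average size is at least $h/(8s)$. ∎

*Proof of Theorem 2.3(c).* We create one input for each matching $\{(a_l,b_l)\}_{l\le t}$ from Lemma B.2 and each $c$ in the corresponding set $\mathcal C$. Take $E=e_{b_*}f_0^T$. The nonzero rows of $Z$ are as follows:

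- row $b_l$ is $K\delta^{-\beta_l}f_{a_l}^T$;
- row $\mu(a_l)$ is $\delta^{\alpha_l}(f_0-Kc_lf_{a_l})^T$;
- for every other matched row $a$, row $\mu(a)$ is $\delta^{-\omega}f_a^T$, where $\omega$ is a sufficiently large constant.

As $\delta\to0$, the nonzero rows of $SZ$, after rescaling, tend to
$$f_0+K(x_{a_lb_l}-c_l)f_{a_l}\quad(l\le t),\qquad f_a\quad(\text{other matched }a).$$
If $x_{a_lb_l}=c_l$ for some $l$, then $Pf_0\to f_0$. Otherwise the limit vectors are independent, so $P$ tends to the projection onto their span. As $K\to\infty$, this span tends to a subspace orthogonal to $f_0$.

Only finitely many inputs and choices of $x$ are needed. Take $K$ large, then $\delta$ small, then $\eta$ small. The residual is arbitrarily close to $0$ in the first case and to $E$ in the second. We use the threshold $e^{-2\epsilon}\|E\|$.

Different matchings use disjoint variables, so by Lemma B.1 all these inputs are shattered together. By convexity of $t\log 2t$, their number is $\Omega\big(|F|\log(2\max\{1,\sqrt h/8\})\big)=\Omega(ns\log2h)$. ∎

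### B.2 Dependence on the Margin

*Proof of Theorem 2.3(d).* By (c), it suffices to shatter $\Omega(ns\log(1/\epsilon))$ inputs.

Let $q=2^L\ge2$ be the largest power of two with $q\le\pi/\sqrt{3\epsilon}$. Let $T\subset\mathbb Z_q$ be the support of a cyclic de Bruijn sequence. Thus every subset of $\{0,\dots,L-1\}$ equals $\{j:i+j\in T\}$ for some $i$. Put
$$y(\phi)=f_0\cos\phi+f_1\sin\phi,\qquad\phi_i=\pi(i+\tfrac12)/q,\qquad z_i=y(\phi_i+\pi/2).$$
Take $E=e_{b_*}f_0^T+e_{b_{**}}f_1^T$, and define the norm
$$\|X\|=\max\Big\{\|X\|_F,\ e^{3\epsilon}\max_{i\in T}|(Ez_i)^TXz_i|\Big\}.$$
Its distortion is at most $e^{3\epsilon}<5$. For $i\not\equiv i'\pmod q$ we have $(z_i^Tz_{i'})^2\le\cos^2(\pi/q)\le e^{-3\epsilon}$. So $\|Ez_iz_i^T\|$ equals $e^{3\epsilon}$ if $i\in T$, and $1$ otherwise.

Take $w=0$. For each $(a,b)\in F$ and $0\le j<L$, define $Z$ by the following nonzero rows:

- row $\mu(a)$ is $y(\pi j/q)^T$;
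- row $b$ is $y(\pi j/q+\pi/2)^T$;
- the rows $\mu(a')$, for the other matched rows $a'$, are $K$ times distinct vectors among $f_2^T,\dots,f_m^T$.

Set $x_{ab}=\tan\phi_i$, which is finite because $q$ is even. Then row $a$ of $SZ$ is a nonzero multiple of $y(\phi_{i+j})^T$. As $K\to\infty$, the matrix $EP$ tends to the rank-one matrix $Ey(\phi_{i+j})y(\phi_{i+j})^T$. For $K$ large and then $\eta$ small, the residual is arbitrarily close to $Ez_{i+j}z_{i+j}^T$.

With threshold $e^{3\epsilon/2}$, the $L$ inputs attached to $(a,b)$ are therefore shattered by the choice of $x_{ab}$ alone. In total, $|F|L=\Omega(ns\log(1/\epsilon))$ inputs are shattered. ∎

## Appendix C: Proof of Theorem 2.4

We use the margin bound of [Bar98, Theorem 2], with all labels positive. Let $\mathcal H$ be a real-valued class whose $(\epsilon/16)$-fat shattering dimension is at most $D'$, where $D'\ge1$. With probability at least $1-\delta$ over $\ell$ samples, every $g\in\mathcal H$ satisfies
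$$\Pr[g(A)<0]\le\frac{\#\{i:g(A_i)<\epsilon\}}\ell+O\left(\sqrt{\frac{D'\log^2(2\ell)+\log(1/\delta)}{\ell}}\right).$$

Apply this to
$$g_S(A)=\epsilon+\ln(\alpha\, b(A))-\ln\|R(S,A)\|,$$
truncated to $[-1,1]$. Negation, adding a fixed function of $A$, and truncation do not increase the fat shattering dimension. So Theorem 2.3(a) allows $D'=O(D)$. The events $g_S(A)<0$ and $g_S(A_i)<\epsilon$ are exactly those in the statement. ∎
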